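# Noise Reduction by Maximum Likelihood Shrinkage: Sharp Fisher Information Bounds at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem on sparse code shrinkage (Hyvärinen, 1999) says that, for infinitesimal gaussian noise, the maximum likelihood (or maximum a posteriori) denoiser reduces the error in proportion to the Fisher information of the signal. We replace this expansion by two-sided inequalities that hold at every noise level, for log-concave densities in any dimension $n$, without smoothness assumptions. First, the remainder of the expansion is determined, up to a factor $7n^{3/4}$, by the Fisher information that the noise destroys. Second, the denoiser always achieves a fraction at least of order $n^{-1/2}$ of the noise reduction of the optimal estimator, even if the Fisher information of the signal is infinite. We show that both exponents, $3/4$ and $1/2$, are best possible. Finally, halving the shrinkage gives a fraction that does not depend on the dimension.

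## 1 Introduction

Shrinkage removes noise by moving an observation towards values that are probable for the signal. Let $s$ be an $n$-dimensional random vector with density $p=e^{-f}$, and suppose that we observe

$$y=s+\nu, \tag{1}$$

where $\nu$ is independent gaussian noise with mean zero and covariance $\sigma^2I$. Hyvärinen (1999) based the method of sparse code shrinkage on the estimator

$$\hat s=\arg\min_z\ \frac{1}{2\sigma^2}|y-z|^2+f(z). \tag{2}$$

We follow him in calling it the maximum likelihood (ML) estimator. It is also known as the maximum a posteriori or proximal denoiser. For strictly convex, differentiable $f$, his Theorems 1 and 2 state that

$$E\{(\hat s-s)(\hat s-s)^T\}=\sigma^2I-\sigma^4I_F(s)+o(\sigma^4), \tag{3}$$

where $I_F(s)$ is the Fisher information matrix. This is why the method looks for components of large Fisher information.

Formula (3) was obtained by a Taylor expansion of $\nabla f$. That argument does not cover the kinks of $f$ that produce thresholding, and it does not tell how small the noise must be. The formula also gives no information at a fixed noise level, or when the Fisher information is infinite. Later work has given bounds that hold at every noise level (Durmus and Moulines, 2019; Darbon and Langlois, 2021). For a general convex $f$, these show that the mean-square error is at most $n\sigma^2$, but not how much noise is removed.

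In this paper we determine the size of the remainder in (3), and the noise reduction at an arbitrary noise level, with the optimal dependence on the dimension in both cases.

Section 2 treats the remainder, and Section 3 the noise reduction. Section 4 applies the results to sparse code shrinkage. Earlier work is discussed in Section 5, and Section 6 concludes. The proofs are in the Appendices.

## 2 Mean-Square Error of the ML Estimator

### 2.1 Assumptions and notation

Throughout, $p$ is log-concave: $f$ is convex and lower semicontinuous, and may take the value $+\infty$. Then (2) has a unique solution.

If $\sqrt p$ belongs to the Sobolev space $H^1(\mathbb R^n)$, the Fisher information is finite and equals $I_F(s)=E\{\nabla f(s)\nabla f(s)^T\}$. Otherwise its trace is defined to be infinite. Let $y_t$ denote $s$ plus gaussian noise of covariance $tI$, and put

$$J(t)=\operatorname{tr}I_F(y_t),\qquad t\ge0 .$$

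For $t>0$ this is finite, and $J(t)$ increases to $J(0)$ as $t\downarrow0$. When $J(0)<\infty$, the Fisher information lost to the noise is

$$L(\sigma^2)=J(0)-J(\sigma^2)=E\{\operatorname{tr}\operatorname{Cov}(\nabla f(s)\mid y)\}, \tag{4}$$

which tends to zero with $\sigma$.

### 2.2 Analysis of the remainder

Our first result is proven in Appendices B and E.

**Theorem 1** *Let $p$ be log-concave with $J(0)<\infty$, and define the matrix $R$ by*

$$E\{(\hat s-s)(\hat s-s)^T\}=\sigma^2I-\sigma^4I_F(s)+R .$$

*For every $\sigma>0$, the matrix $R$ is positive semidefinite and*

$$\sigma^4L(\sigma^2)\ \le\ \operatorname{tr}R\ \le\ 7\,n^{3/4}\,\sigma^4L(\sigma^2). \tag{5}$$

*The order $n^{3/4}$ is optimal: there is a universal $c>0$ such that, for every $n$ and $\sigma$, some such density satisfies $\operatorname{tr}R\ge c\,n^{3/4}\sigma^4L(\sigma^2)>0$.*

Thus (3) holds for every log-concave density for which its right-hand side is finite. For each such density, (5) also gives the exact order of the remainder as $\sigma\to0$.

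**Example 1** Let $n=1$ and $f'(s)=as+b\operatorname{sign}(s)$, with $a\ge0$ and $b>0$. This is the first sparse model of Hyvärinen (1999). It includes the Laplace density and soft thresholding. By (4),

$$L(\sigma^2)\le E\{(f'(s)-f'(y))^2\}\le 2a^2\sigma^2+8b^2P(|s|\le|\nu|)=O(\sigma).$$

The event $|y|\le\sigma$ has probability of order $\sigma$, and on it both signs of $s$ have posterior probability bounded away from zero. Hence $L(\sigma^2)$ is of exact order $\sigma$, and the remainder is of exact order $\sigma^5$.

**Example 2** Let $\nabla f$ be locally Lipschitz on $\mathbb R^n$, and denote the Frobenius norm by $\|\cdot\|$. The posterior satisfies a Poincaré inequality with constant $\sigma^2$ (Brascamp and Lieb, 1976), so (4) gives

$$L(\sigma^2)\le\sigma^2E\|\nabla^2f(s)\|^2 . \tag{6}$$

The trace of the remainder is therefore at most $7n^{3/4}\sigma^6E\|\nabla^2f(s)\|^2$.

## 3 Denoising Capability at Arbitrary Noise Levels

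### 3.1 Comparison with the optimal estimator

Define the noise reduction of an estimator $T$ by

$$G(T)=n\sigma^2-E|T-s|^2 .$$

Its largest possible value is $\sigma^4J(\sigma^2)$, attained by the posterior mean (Brown, 1971). The next theorem, proven in Appendices C and E, tells how much of this the ML estimator retains.

**Theorem 2** *For every log-concave density and every $\sigma>0$,*

$$\frac{1}{129\sqrt n}\,\sigma^4J(\sigma^2)\ \le\ G(\hat s)\ \le\ \sigma^4J(\sigma^2). \tag{7}$$

*The order $n^{-1/2}$ is optimal: for every $n$ and $\sigma$, some log-concave density satisfies $G(\hat s)\le 8n^{-1/2}\sigma^4J(\sigma^2)$.*

In a fixed dimension, noise reduction and Fisher information are thus comparable at all noise levels, provided that the information is computed from the noisy variable. Using Theorem 1 when $J(0)<\infty$ and Theorem 2 when $J(0)=\infty$, we obtain:

**Corollary 1** *For every log-concave density, $G(\hat s)/\sigma^4\to J(0)\in(0,\infty]$ as $\sigma\to0$.*

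### 3.2 Removing the dependence on the dimension

The factor $n^{-1/2}$ is caused by overshrinkage, and it disappears if the observation is moved only half of the way. The following is proven in Appendix D.

**Theorem 3** *For every log-concave density, in every dimension and for every $\sigma>0$,*

$$\tfrac1{30}\,\sigma^4J(\sigma^2)\le E|y-\hat s|^2\le4\,\sigma^4J(\sigma^2) \tag{8}$$

*and*

$$G\Big(\frac{y+\hat s}{2}\Big)\ \ge\ \tfrac1{120}\,\sigma^4J(\sigma^2). \tag{9}$$

**Example 3** If $s$ is uniform on a convex body, then $J(0)=\infty$ and $\hat s$ is the projection of $y$ on the body. In this case $|y-s|^2\ge|y-\hat s|^2+|\hat s-s|^2$. By (8), the projection itself achieves at least $1/30$ of the optimal noise reduction, whatever the body and the dimension.

## 4 Application to Sparse Code Shrinkage

Let $x$ be log-concave and $\tilde x=x+\nu$. Sparse code shrinkage takes an orthogonal matrix $W$ with rows $w_i$, applies the scalar ML estimator to each $w_i^T\tilde x$ using the density of $w_i^Tx$, and transforms back. Denote its noise reduction by $G_W$.

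Marginals of log-concave densities are log-concave, and squared errors add over the components. Theorems 1 and 2 with $n=1$ therefore give the following, whether or not the components are independent.

**Corollary 2** *For every orthogonal $W$ and every $\sigma>0$,*

$$\frac{\sigma^4}{129}\sum_iI_F(w_i^T\tilde x)\le G_W\le\sigma^4\sum_iI_F(w_i^T\tilde x).$$

*If the $I_F(w_i^Tx)$ are finite, then $\sigma^4\sum_iI_F(w_i^Tx)-G_W$ lies between one and seven times $\sigma^4\sum_i[I_F(w_i^Tx)-I_F(w_i^T\tilde x)]$.*

In particular, a basis that maximizes the Fisher information of the noisy components is within a universal factor of the best basis, at any noise level.

## 5 Discussion

### 5.1 Comparison with earlier error bounds

The results differ from the closest earlier ones as follows.

1. For the posterior mean, the analogue of (3) follows from the identity of Brown (1971); see Wu and Verdú (2011) for small-noise asymptotics. This identity also gives the lower bound in (5) and the upper bound in (7). Our contribution to these two theorems is the opposite inequalities and their optimality.

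2. Strong log-concavity of the posterior gives $E\{|s-\hat s|^2\mid y\}\le n\sigma^2$ (Durmus and Moulines, 2019), and hence $G(\hat s)\ge0$. It also bounds the squared distance between $\hat s$ and the posterior mean by $n\sigma^2$ (Darbon and Langlois, 2021; Di et al., 2026). That bound is too large to detect the $\sigma^4$ term in (3).

3. Pesme et al. (2025) compute (2) from posterior means, with error bounds that require a bounded third derivative of $f$. This excludes Examples 1 and 3.

4. Oymak and Hassibi (2016) determine the leading term, of order $\sigma^2$, of the error of proximal denoising for a fixed signal and a penalty weight proportional to $\sigma$. Burger and Lucka (2014) and Pereyra (2019) show that (2) is optimal for certain Bregman losses. Neither approach bounds the noise reduction $G(\hat s)$ in terms of Fisher information.

Like (3), our theorems concern convex $f$. They do not cover the strongly sparse, nonconvex model that is also used by Hyvärinen (1999). The numerical constants have not been optimized.

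### 5.2 Connection to heat flow and optimal transport

The proofs compare the Moreau envelope of $f$ with the negative log-density of $y$. These two functions solve an inviscid and a viscous Hamilton–Jacobi equation, a viewpoint developed by Darbon and Langlois (2021). Lemma 1 below adapts a classical dilation argument for log-concave densities (cf. Fradelizi, 1997), and is close to the monotonicity inequalities of Darbon and Langlois. We also use the transport inequalities of Otto and Villani (2000) and semigroup interpolation (Bakry et al., 2014). The main new steps are Lemmas 2–4 and the flow argument in Appendix C.

Half of the posterior-mean shrinkage has been used for a different purpose, namely recovering the distribution of the signal (Liang, 2025).

## 6 Conclusion

For log-concave signals, the link between ML denoising and Fisher information holds beyond the limit of small noise. The error of the classical expansion is governed by the Fisher information lost to the noise, and the noise reduction by the Fisher information that remains. The worst-case factors in these two statements are of order $n^{3/4}$ and $n^{1/2}$. Componentwise shrinkage avoids both, and halving the shrinkage avoids the second.

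## A Preliminaries for the proofs

Dividing $s$ and $y$ by $\sigma$, we assume from now on that $\sigma=1$. Let $y_t$ be $s$ plus an independent Brownian motion at time $t$, so that $y=y_1$. Denote its density by $p_t=e^{-F_t}$, and put

$$\eta_t=\nabla F_t,\qquad K_t=\nabla^2F_t,\qquad Q(t)=E\|K_t(y_t)\|^2 .$$

We drop the index when $t=1$, and write $k=\operatorname{tr}K$. Inside expectations, functions with index $t$ are evaluated at $y_t$ unless another argument is shown. The norm $\|\cdot\|_2$ is the $L^2$ norm of a random variable.

### A.1 Standard facts

Differentiating the gaussian kernel gives

$$m_t(x):=E\{s\mid y_t=x\}=x-t\eta_t(x),\qquad \operatorname{Cov}(s\mid y_t=x)=tI-t^2K_t(x). \tag{10}$$

Since $p_t$ is log-concave, $0\preceq K_t\preceq I/t$. Thus $\eta_t$ is Lipschitz. As $p_t$ has exponential tails, we may integrate by parts against functions of polynomial growth. In particular, $I_F(y_t)=EK_t$.

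For $0<t<1$, differentiating the convolution that takes $p_t$ to $p_1$ gives

$$\eta=E\{\eta_t\mid y\},\qquad \eta\eta^T-K=E\{\eta_t\eta_t^T-K_t\mid y\}. \tag{11}$$

If $J(0)<\infty$, the first identity also holds for $t=0$, with $\eta_0=\nabla f$. This gives (4). The convergence $J(t)\uparrow J(0)$ follows from monotonicity and the lower semicontinuity of Fisher information.

By (11), $0\preceq K\preceq E\{K_t\mid y\}$, so that $Q(1)\le Q(t)$. The entropy $H(t)$ of $y_t$ satisfies $H'=J/2$, and $J'=-Q$ (see Villani, 2000). Since $Q(t)\le J(t)/t$, the function $tJ(t)$ is nondecreasing.

For a vector field $v$, put $\delta v=\operatorname{div}(p_1v)/p_1=\operatorname{div}v-\langle\eta,v\rangle$. If $v$ is Lipschitz, with Jacobian $Dv$, two integrations by parts (after mollifying $v$) give

$$E(\delta v)^2=E\operatorname{tr}[(Dv)^2]+E\langle Kv,v\rangle\le E\|Dv\|^2+E\langle Kv,v\rangle. \tag{12}$$

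Finally, let $0<t<1$, and let $(x,x')$ be an optimal coupling of $p_t$ and $p_1$ for the quadratic cost. Then

$$\|x'-x\|_2\le\frac12\int_t^1\sqrt J,\qquad E\langle\eta_t(x),x'-x\rangle\ge H(1)-H(t)=\frac12\int_t^1J . \tag{13}$$

The first inequality holds because the velocity field $\eta_r/2$, $t\le r\le1$, carries $p_t$ to $p_1$. The second is the displacement convexity of negative entropy. For both, see Otto and Villani (2000).

### A.2 The error of the ML estimator

Let $S(y)=\min_z[f(z)+|y-z|^2/2]$ be the Moreau envelope of $f$. It is convex, and its gradient $\xi(y)=y-\hat s(y)$ is 1-Lipschitz and is a subgradient of $f$ at $\hat s(y)$. Put

$$u=m-\hat s=\xi-\eta .$$

The Jacobians of $\xi$ and $\eta$ are symmetric and lie between $0$ and $I$, so $u$ is 1-Lipschitz. Define

$$A=E|\xi|^2,\qquad C=E\langle\xi,\eta\rangle,\qquad U=E|u|^2=A-2C+J(1).$$

By (10),

$$E\{(\hat s-s)(\hat s-s)^T\}=I-I_F(y)+E\{uu^T\}, \tag{14}$$

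and, for any constant $\theta$,

$$G(y-\theta\xi)=J(1)-E|\theta\xi-\eta|^2=2\theta C-\theta^2A. \tag{15}$$

### A.3 Two lemmas

**Lemma 1** *Let $\bar f_t(x)=E\{f(s)\mid y_t=x\}$. For all $t>0$ and all $x,z$,*

$$f(z)\ge\bar f_t(x)+\langle\eta_t(x),z-m_t(x)\rangle-t\operatorname{tr}K_t(x). \tag{16}$$

*The same holds with $f(m_t(x))$ in place of $\bar f_t(x)$.*

*Proof.* We may assume $f(z)<\infty$. The posterior density is proportional to $e^{-V}$, where $V(v)=f(v)+|v-x|^2/(2t)$. Let $E_x$ denote expectation under it, and put $T(v)=v+\epsilon(z-v)$ for $0<\epsilon<1$. A change of variables and Jensen's inequality give

$$1\ge(1-\epsilon)^nE_xe^{V-V\circ T}\ge(1-\epsilon)^n\exp E_x\{V-V\circ T\}.$$

By convexity of $f$,

$$V(v)-V(T(v))\ge\epsilon[f(v)-f(z)]+\frac\epsilon t\langle v-z,v-x\rangle-\frac{\epsilon^2}{2t}|v-z|^2 .$$

Taking logarithms, dividing by $\epsilon$ and letting $\epsilon\to0$, we get

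$$\bar f_t(x)-f(z)+t^{-1}E_x\langle s-z,s-x\rangle\le n.$$

By (10), the last term on the left equals $n-t\operatorname{tr}K_t+\langle\eta_t,z-m_t\rangle$. This proves (16). The last claim follows from Jensen's inequality. ∎

Take $t=1$ and $z=\hat s$, and use $f(m)\ge f(\hat s)+\langle\xi,u\rangle$. Together with (15), this gives

$$g:=k-|u|^2\ge0,\qquad |u|^2\le n,\qquad G(\hat s)=J(1)-U=2C-A=Eg\ge0. \tag{17}$$

**Lemma 2** *For $0<t<1$,*

$$A+\frac12\int_t^1J\ \le\ \sqrt A\,\Big[(1+t)\sqrt{J(t)}+\frac12\int_t^1\sqrt J\Big]. \tag{18}$$

*Proof.* Take the coupling $(x,x')$ of (13), and let $d=x'-x$. In this proof $\hat s$ and $\xi$ are evaluated at $x'$, and $m_t,\eta_t,K_t$ at $x$. Apply Lemma 1 with $z=\hat s$, and use $f(m_t)\ge f(\hat s)+\langle\xi,m_t-\hat s\rangle$. Since $m_t-\hat s=\xi-t\eta_t-d$, we obtain

$$\langle\xi-\eta_t,\ \xi-t\eta_t-d\rangle\le t\operatorname{tr}K_t .$$

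On taking expectations, the terms $tE|\eta_t|^2$ and $tE\operatorname{tr}K_t$ cancel, which leaves

$$A+E\langle\eta_t,d\rangle\le(1+t)E\langle\xi,\eta_t\rangle+E\langle\xi,d\rangle .$$

Now use the Cauchy–Schwarz inequality and (13). ∎

## B Proof of (5)

Write $L=L(1)=\int_0^1Q$, and note that $Q(1)\le L$. By (14),

$$R=E\operatorname{Cov}(\nabla f(s)\mid y)+E\{uu^T\}\succeq0,\qquad \operatorname{tr}R=L+U .$$

This proves the lower bound. For the upper bound, we estimate the two terms of

$$U=[A-J(1)]+2[J(1)-C]. \tag{19}$$

*The first term.* Put $M=\int_0^1J$, so that $J(1)\le M\le J(0)$. Letting $t\to0$ in (18), and using $\int_0^1\sqrt J\le\sqrt M$, we get

$$\big(\sqrt A-\sqrt{J(0)}\big)\big(\sqrt A-\tfrac12\sqrt M\big)\le\tfrac12\sqrt{J(0)M}-\tfrac12M\le\tfrac14[J(0)-M]\le\tfrac14L .$$

If $A>J(0)$, the second factor on the left is at least $(\sqrt A+\sqrt{J(0)})/4$, and so $A-J(0)\le L$. In all cases, therefore,

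$$A-J(1)\le2L. \tag{20}$$

*The second term.* Let $w=F-S$, so that $\nabla w=\eta-\xi$. Integration by parts gives

$$J(1)-C=E\langle\eta,\nabla w\rangle=-E\{w\,\delta\eta\}\le\|w\|_2\,\|\delta\eta\|_2 . \tag{21}$$

**Lemma 3** *At every point $y$,*

$$0\le w\le\frac k2+\frac12\int_0^1E\{\operatorname{tr}K_t\mid y\}\,dt .$$

*Proof.* Strong convexity gives $f(z)+|y-z|^2/2\ge S(y)+|z-\hat s|^2/2$. Integrating over $z$ yields $p_1\le e^{-S}$, that is, $w\ge0$.

Next, add $|y-z|^2/2$ to both sides of (16), with $t=1$ and $x=y$, and minimize over $z$. The right-hand side is smallest at $z=m$, so

$$S\ge\bar f-k+\tfrac12|\eta|^2 . \tag{22}$$

Let $P_t$ denote convolution with the gaussian density of covariance $tI$. The heat equation gives

$$\frac d{dt}P_{1-t}(p_t\log p_t)=-\tfrac12P_{1-t}(p_t|\eta_t|^2).$$

Integrate this over $(0,1)$. The limit at $t=0$ is justified because $p$ is bounded and $p_t\to p$ almost everywhere. Dividing by $p_1(y)$, and then using the trace of (11), we find

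$$F-\bar f=\frac12\int_0^1E\{|\eta_t|^2\mid y\}\,dt=\frac{|\eta|^2-k}2+\frac12\int_0^1E\{\operatorname{tr}K_t\mid y\}\,dt .$$

Combining this with (22) proves the lemma. ∎

Since $\operatorname{tr}K_t\le\sqrt n\,\|K_t\|$, Lemma 3 and Minkowski's inequality give

$$\|w\|_2\le\frac{\sqrt n}2\Big(\sqrt{Q(1)}+\int_0^1\sqrt Q\Big)\le\sqrt{nL}. \tag{23}$$

To bound the other factor in (21), integrate by parts once more:

$$E|\eta|^4=E\operatorname{div}(|\eta|^2\eta)=E\{k|\eta|^2+2\langle K\eta,\eta\rangle\}\le(\sqrt n+2)\sqrt{Q(1)\,E|\eta|^4}.$$

Thus $(E|\eta|^4)^{1/2}\le(\sqrt n+2)\sqrt{Q(1)}$, and hence $E\langle K\eta,\eta\rangle\le(\sqrt n+2)Q(1)$. By (12),

$$\|\delta\eta\|_2^2\le(\sqrt n+3)Q(1)\le4\sqrt n\,L. \tag{24}$$

Equations (21), (23) and (24) give $J(1)-C\le2n^{3/4}L$. With (19) and (20), we conclude that

$$\operatorname{tr}R=L+U\le(3+4n^{3/4})L\le7n^{3/4}L .\qquad ∎$$

## C Proof of (7)

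The upper bound is contained in (17). For the lower bound, we show that $g$ cannot be small at two points separated by a short step in the direction $u$. We then show that such a step does not change the relevant measure much.

**Lemma 4** *For all $y$ and $h$,*

$$g(y)+g(y+h)\ge\langle u(y),h\rangle-\tfrac32|h|^2 .$$

*Proof.* Primes denote values at $y+h$. Put $a=\hat s'-\hat s$ and $b=\xi'-\xi$. Then $a+b=h$ and $\langle a,b\rangle\ge0$, so that $|a|\le|h|$ and $\langle a,b\rangle\le|h|^2/4$.

Lemma 1 at $y$, with $z=\hat s$, gives $f(m)\le f(\hat s)+\langle\xi,u\rangle+g$. On the other hand, two subgradient inequalities give

$$f(m)\ge f(\hat s')+\langle\xi',u-a\rangle\ge f(\hat s)+\langle\xi,a\rangle+\langle\xi+b,u-a\rangle .$$

Hence

$$g\ge\langle u,b\rangle-\langle a,b\rangle. \tag{25}$$

Next use Lemma 1 at $y$ with $z=\hat s'$, together with $f(m)\ge f(\hat s)+\langle\xi,u\rangle$:

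$$f(\hat s)+\langle\xi',a\rangle\ge f(\hat s')\ge f(\hat s)+\langle\xi,u\rangle+\langle\xi-u,a-u\rangle-k .$$

This says that $g\ge-\langle u,a\rangle-\langle a,b\rangle$. Exchanging the two points, we get $g'\ge\langle u',a\rangle-\langle a,b\rangle$. Adding (25) yields

$$g+g'\ge\langle u,h\rangle+\langle u'-u,a\rangle-2\langle a,b\rangle .$$

The lemma follows because $u$ is 1-Lipschitz. ∎

Let $\Phi_t$ be the flow of the vector field $u$. Put

$$\tau=\frac1{4\sqrt n},\qquad B=\{y:\ g(y)<\tau|u(y)|^2/8\}.$$

For $h=\Phi_\tau(y)-y$, Gronwall's inequality gives

$$|u(y+h)|\le e^\tau|u(y)|,\quad |h|\le(e^\tau-1)|u(y)|,\quad |h-\tau u(y)|\le(e^\tau-1-\tau)|u(y)| .$$

Since $\tau\le1/4$, we have $e^\tau-1\le1.137\tau$, and Lemma 4 gives

$$g(y)+g(y+h)\ge\big(1-0.137-\tfrac38\cdot1.137^2\big)\tau|u(y)|^2\ge\tfrac38\tau|u(y)|^2 .$$

If $y$ and $y+h$ were both in $B$, the left-hand side would be strictly less than $(1+e^{2\tau})\tau|u(y)|^2/8$. This is impossible because $e^{2\tau}<2$. Therefore

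$$\Phi_\tau^{-1}(B)\subset B^c. \tag{26}$$

Consider the measure with density $\rho=|u|^2p_1$, whose total mass is $U$. The field $v=|u|u$ is Lipschitz, because $u$ is bounded and Lipschitz. Where $u\ne0$, its Jacobian is $|u|(I+ee^T)Du$ with $e=u/|u|$; elsewhere it vanishes. Thus $\|Dv\|^2\le(n+3)|u|^2$. Also $\langle Kv,v\rangle\le|u|^4\le n|u|^2$ by (17). Hence (12) gives $E(\delta v)^2\le(2n+3)U$.

Now $\operatorname{div}(\rho u)/p_1=|u|\,\delta v+\langle\nabla|u|,v\rangle$, so that

$$\int|\operatorname{div}(\rho u)|\le(\sqrt{2n+3}+1)\,U\le4\sqrt n\,U=U/\tau .$$

For a bounded Lipschitz function $\varphi$, we have $\partial_t(\varphi\circ\Phi_t)=\langle u,\nabla(\varphi\circ\Phi_t)\rangle$ almost everywhere. Integrating against $\rho$ by parts, and then over $0\le t\le\tau$, we get

$$\Big|\int(\varphi\circ\Phi_\tau-\varphi)\,\rho\Big|\le U\sup|\varphi| .$$

This bounds the total variation norm of a finite signed measure, so it extends to all bounded Borel $\varphi$. Take $\varphi=1_B-\frac12$ and use (26). Then $\rho(B)-\rho(B^c)\le U/2$, which means that $\rho(B^c)\ge U/4$. Consequently,

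$$G(\hat s)=Eg\ge\frac\tau8\rho(B^c)\ge\frac U{128\sqrt n}.$$

Finally, $J(1)=G(\hat s)+U\le129\sqrt n\,G(\hat s)$. ∎

## D Proof of Theorem 3

By (17), $A\le2C\le2\sqrt{AJ(1)}$. This is the upper bound in (8).

For the lower bound, take $t=1/4$ in (18), and let now $M=\int_{1/4}^1J$. Since $J$ is nonincreasing, $M\ge\frac34J(1)$. Since $tJ(t)$ is nondecreasing, $M\ge\frac14J(\frac14)\log4$, so that $\sqrt{J(1/4)}\le1.7\sqrt M$. Moreover, $\int_{1/4}^1\sqrt J\le\sqrt{3M/4}$. Thus (18) implies

$$A+\tfrac12M\le2.56\sqrt{AM}.$$

Solving this quadratic inequality gives $\sqrt{A/M}\ge0.213$. Hence $A\ge0.213^2\cdot\frac34J(1)\ge J(1)/30$.

Finally, (15) with $\theta=1/2$ and the inequality $C\ge A/2$ give

$$G\big((y+\hat s)/2\big)=C-A/4\ge A/4\ge J(1)/120 .\qquad ∎$$

## E Proof that the exponents are optimal

In this appendix we split vectors as $x=(x^{(0)},x^{(1)})\in\mathbb R\times\mathbb R^N$, where $N=n-1$.

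### E.1 The exponent in Theorem 1

By the lower bound in (5), it suffices to treat large $n$. Put $\lambda=N^{1/4}$ and $r_0=4/(\lambda+1)$, and define

$$V(r)=\begin{cases}r-4\log r,& r\ge r_0,\\ V(r_0)-\lambda(r-r_0),& r<r_0.\end{cases}$$

This function is convex, its derivative is Lipschitz, and $-\lambda\le V'\le1$. Let

$$r(x)=\frac{|x^{(1)}|^2}{2N}-\frac{x^{(0)}}{\sqrt\lambda},\qquad f(x)=V(r(x))+\frac{\lambda|x^{(1)}|^2}{2N}+\text{const}.$$

Up to the constant, $f=[V(r)+\lambda r]+\sqrt\lambda\,x^{(0)}$. The bracket is a nondecreasing convex function of the convex function $r(x)$, so $f$ is convex.

The map $x\mapsto(r(x),x^{(1)})$ has constant Jacobian. Hence $s^{(1)}$ is gaussian with covariance $(N/\lambda)I$, and $r(s)$ is independent of it, with density proportional to $e^{-V}$. The integral of $e^{-V}$ over $r<r_0$ is $O(\lambda^{-5})$. For $r>r_0$ we have $e^{-V}=r^4e^{-r}$ and $V''=4/r^2$. Therefore, as $N\to\infty$, the law of $r(s)$ tends to the gamma law of shape 5, and

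$$E\,V'(r(s))^2=O(1),\qquad E\,V''(r(s))^2=O(1).$$

In particular, $J(0)$ is finite.

*The information loss is small.* Let $\Pi$ be the projection on the last $N$ coordinates. Then

$$\nabla^2f=V''\,\nabla r\nabla r^T+\frac{V'+\lambda}N\,\Pi,\qquad |\nabla r|^2=\frac1\lambda+\frac{|x^{(1)}|^2}{N^2}.$$

By independence and (6),

$$L(1)=O(\lambda^{-2}+\lambda^2/N)=O(N^{-1/2}). \tag{27}$$

*The remainder is large.* The first coordinate of $\nabla f$ is $-V'/\sqrt\lambda$. Since $\eta=E\{\nabla f(s)\mid y\}$, we have $E(\eta^{(0)})^2=O(1/\lambda)$.

Put $\theta=-V'(r(\hat s))/\lambda\in[-1/\lambda,1]$. The equation $y-\hat s=\nabla f(\hat s)$ reads

$$\xi^{(0)}=\theta\sqrt\lambda,\qquad \hat s^{(1)}=\frac{y^{(1)}}{1+(1-\theta)\lambda/N}.$$

Since $\lambda|y^{(1)}|^2/N^2\to1$ in probability, it follows that $r(\hat s)=r(y)+\theta-(1-\theta)+o_P(1)$. Also

$$r(y)=r(s)+\frac{\langle s^{(1)},\nu^{(1)}\rangle}N+\frac{|\nu^{(1)}|^2}{2N}-\frac{\nu^{(0)}}{\sqrt\lambda}=r(s)+\frac12+o_P(1).$$

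Thus

$$r(\hat s)=r(s)-\tfrac12+2\theta+o_P(1).$$

Consider the event on which $r(s)\le1/8$ and the last term is at most $1/8$. Its probability is bounded away from zero, and on it $r(\hat s)\le2\theta-1/4$. If $\theta<1/8$ there, then $r(\hat s)<0$, which forces $\theta=1$ by the definition of $V$. This is a contradiction, so $\theta\ge1/8$ on the event.

Hence $E(\xi^{(0)})^2\ge c_1\lambda$ for a constant $c_1>0$. For large $N$ and a constant $c_2>0$, it follows that

$$\operatorname{tr}R\ge U\ge E(\xi^{(0)}-\eta^{(0)})^2\ge c_2N^{1/4}.$$

Comparison with (27) gives $\operatorname{tr}R\ge c\,n^{3/4}L(1)$. ∎

### E.2 The exponent in Theorem 2

For $\epsilon>0$, let $p(x)$ be proportional to $\exp(-\sqrt n\,x^{(0)})$ on the cone $|x^{(1)}|\le\epsilon x^{(0)}$, and zero elsewhere. This density is log-concave. The coordinate $s^{(0)}$ has a gamma law with mean $\sqrt n$ and variance 1. We may write $s^{(1)}=\epsilon s^{(0)}\omega$, with $\omega$ independent of $s^{(0)}$ and uniform on the unit ball.

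The ML estimator is the projection of $y-(\sqrt n,0)$ on the cone. As $\epsilon\to0$, the cones decrease to a half-line, and $\hat s\to((y^{(0)}-\sqrt n)_+,0)$. The convergence holds in $L^2$ by dominated convergence. Since $E(s^{(0)})^2=n+1$ and $E(y^{(0)}-\sqrt n)^2=2$,

$$\lim_{\epsilon\to0}G(\hat s)=n-E\big(s^{(0)}-(y^{(0)}-\sqrt n)_+\big)^2\le2\sqrt{2(n+1)}-1\le4\sqrt n-1 .$$

On the other hand, the estimator $((y^{(0)}+\sqrt n)/2,\,0)$ has mean-square error $\frac12+O(\epsilon^2)$. Therefore $J(1)\ge n-\frac12-O(\epsilon^2)$. Since $(4\sqrt n-1)/(n-\frac12)<8/\sqrt n$, every sufficiently small $\epsilon$ gives $G(\hat s)\le8n^{-1/2}J(1)$. ∎
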